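# Index Coding in Multivariable LQG Control with Random Delay Known to the Encoder: The High-Resolution Slope of the Minimal Data Rate Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the minimal average data rate for linear quadratic Gaussian (LQG) control over a lossless digital channel with bounded i.i.d. delays. Words may arrive out of order, and the encoder learns the delay of each word just before sending it. We examine the *slope* of this rate, that is, the coefficient of $\frac12\log(1/\varepsilon)$ when the cost is within $\varepsilon\to0$ of its infimum. From any index coding instance and any positive integer $b$, we construct a stable multivariable plant whose slope meets an explicit rank bound if and only if the broadcast rate of the instance is at most $b$. The construction works for every delay distribution with full support on a sufficiently long interval $\{0,\dots,\bar h\}$. Combined with a theorem of Yashfe, it shows that no algorithm decides whether the slope equals a given rational number, even for uniformly distributed delays. Hence no algorithmically generated semialgebraic formula, such as a log-determinant program, is within a bounded gap of the minimal rate for all multivariable plants. We also give a plant for which a code based on exclusive-or beats every linear Gaussian scheme by a number of bits that is unbounded as $\varepsilon\to0$.

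**Index Terms**—Networked control systems, data rate constraints, random delay, packet reordering, index coding, undecidability.

## I. Introduction

A control loop closed over a packet network loses information in two ways: measurements are quantized, and they arrive late. A basic design question is how many bits per sample are then needed to attain a prescribed quadratic cost.

For links without delay, the question has a satisfactory answer. Silva et al. [2] bound the rate from below by directed information and minimize this bound with linear filters and additive Gaussian noise. Replacing the noise by a dithered quantizer yields a code within 1.254 bits of the bound. For multivariable plants, the lower bound becomes a log-determinant program [3], and the gap remains bounded [4], [5]. Directed information has recently been shown to govern the rate for nonlinear plants as well [6].

Barforooshan, Derpich, Stavrou and Østergaard [1] extend this method to a constant delay and retain the gap of 1.254 bits. They also introduce a channel with bounded i.i.d. delays, in which words can overtake one another and the encoder knows the delay of the word it is about to send. For this channel they obtain a lower bound that is not in computable form, and an upper bound that buffers every word up to the largest delay. They leave closed-form bounds as an open problem. Related studies treat scalar sources over erasure channels [7], [8]. In particular, [7] regards unacknowledged packets as side information that the decoder may lack. None of these works determines whether the linear Gaussian method survives reordering.

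In this paper, we show that it does not survive for multivariable plants, and that no formula of the same kind can replace it. We use the channel and information pattern of [1] and study the slope of the minimal rate as the cost approaches its infimum. A rank count gives a computable lower bound $\rho_0$ on the slope. The main results are as follows.

1. An index coding instance with $K$ receivers and broadcast rate $\beta$, together with a positive integer $b$, defines a finite impulse response (FIR) plant. If the delay has full support on $\{0,\dots,\bar h\}$ with $\bar h\ge 2K+3$, then the excess of the slope over $\rho_0$ lies between two positive multiples of $(\beta-b)^+$ (Theorems 2 and 3).
2. It is undecidable whether the slope equals $\rho_0$, even for uniform delays (Theorem 4). Consequently, no algorithm produces Riccati, determinant or semidefinite-programming formulas that are within a bounded gap of the minimal rate for all these plants (Corollary 2).
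3. For every delay distribution with full support on $\{0,\dots,\bar h\}$, $\bar h\ge45$, there is a plant for which linear Gaussian schemes have a strictly larger slope than an actual digital code (Theorem 5). Optimizing over such schemes therefore no longer gives even a lower bound.

The loop has one encoder, one decoder and no packet loss, and the plants are stable and fully observed. The receivers of the index code are the different ways in which one word may later be overtaken.

These results are asymptotic, and the dimensions of the plant and the delay range grow with the instance. We make no claim about approximating the rate at one fixed cost. The plants of [1] have one input and one output. For generic FIR plants of that kind we determine the slope only within a factor of two (Corollary 1).

Several tools come from earlier work. The rank bound uses the chain-rule converse of Heegard and Berger [9] with auxiliary Gaussian noise as in [10], and its count has the form of a minimal-rank completion formula [11]. Index coding [12] was connected to matroids in [13], [14]. Covering by translates is a known device in that subject [15], and the use of the Fano matroid against linear codes goes back to [16]. Undecidability in network coding and entropy is due to Li [17], Kühne and Yashfe [18], and Yashfe [19]. The preprint [19] is used only in Theorem 4 and Corollary 2. Our contribution is the embedding of index coding into a time-invariant point-to-point loop with i.i.d. delays, with a converse that covers all causal schemes.

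Section II gives the notation and Section III states the problem. Section IV derives the rank bound. Section V constructs the plants and strengthens the bound for them. Section VI gives the matching code and the undecidability results. Section VII presents the example, and Section VIII concludes.

## II. Notation

Logarithms have base 2. We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$, $x^k$ for a sequence up to time $k$, and $X_S=(X_e)_{e\in S}$. Entropy, differential entropy and mutual information are denoted by $H$, $\mathsf h$ and $I$, and $\operatorname{mmse}(x\mid\Gamma)=\mathbf E|x-\mathbf E[x\mid\Gamma]|^2$. A term $O(1)$ is bounded by a constant that depends only on the plant and the delay distribution.

The entropy vector of finite-valued random variables $X_1,\dots,X_N$ is $(H(X_S))_{S\subseteq[N]}$. The closure $\mathcal C_N$ of the set of these vectors is a convex cone [20]. By truncation and averaging, $\mathcal C_N$ also contains $(H(X_S\mid U))_S$ for any discrete $X$ of finite entropy and any $U$. A matroid on $[N]$ is *almost entropic* if its rank function belongs to $\mathcal C_N$.

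## III. Problem Formulation

We consider plants of the form

$$z=Gw-u,\qquad y=w+G_{22}u,\qquad (Gw)(t)=\sum_{\tau\ge0}g_\tau w(t-\tau). \tag{1}$$

Only finitely many of the matrices $g_\tau\in\mathbb R^{m\times p}$ are nonzero. The system $G_{22}$ is linear, time-invariant, stable and strictly proper, and the initial state is zero. The disturbances $w(k)$, $k\ge0$, are independent standard Gaussian vectors.

At time $k$, the encoder emits a binary word $M_k$, which reaches the decoder at time $r(k)=k+h(k)$. Both ends share a random variable $\omega$.

**Assumption 1.** The delays $h(k)$, $k\ge0$, are i.i.d. on $\{0,\dots,\bar h\}$, where $\bar h\ge1$, $\alpha_j=\Pr\{h(k)=j\}$ and $\alpha_{\bar h}>0$. The delays, the disturbances and $\omega$ are mutually independent.

For $k<0$ we set $w(k)=0$ and $h(k)=0$, and $M_k$ is empty. Define

$$A(k,t)=\{i<k:r(i)\le t\},\qquad \ell(k,t)=\max A(k,t),\qquad \ell(t)=\max\{i:r(i)\le t\}.$$

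The word $M_k$ is an arbitrary function of $(y^k,h^k,\omega)$. Its possible values must form a prefix-free set for each value of $(h^k,\omega,M_{A(k,r(k))})$. The input $u(t)$ is an arbitrary function of $\omega$ and of the words received by time $t$, together with their sending and arrival times.

The encoder can reproduce $u^{k-1}$ and hence recover $w^k$. Thus $M_k$ is an arbitrary function of $(w^k,h^k,\omega)$, and $G_{22}$ plays no further role. In particular:

**(C)** For fixed delays, the law of $(w^k,M^k,\omega)$ depends only on $h^k$, and this triple is independent of the later disturbances.

The rate and the cost of a scheme are

$$\mathcal R=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf E\,\mathrm{length}(M_k),\qquad \sigma_z^2=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbf E|z(t)|^2 .$$

We denote by $\mathcal R(D)$ the infimum of $\mathcal R$ subject to $\sigma_z^2\le D$.

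**Remark 1.** The channel and the information pattern are those of [1]. We allow vector inputs and outputs, and we use time averages in place of the stationarity and invertibility requirements imposed there.

Put $Q(x)=\Pr\{h(0)>x\}$ and, for $k\le t$,

$$f_{t,k}=\sum_{s\le k}g_{t-s}w(s).$$

By (C), for $t\ge\bar h$,

$$\mathbf E|z(t)|^2=D_{\inf}+\mathbf E|f_{t,\ell(t)}-u(t)|^2,\qquad D_{\inf}=\sum_{\tau\ge0}\|g_\tau\|_F^2\prod_{j=0}^{\tau}Q(j). \tag{2}$$

The scheme in Corollary 1 shows that $D_{\inf}$ is the infimum of the cost. Throughout, $\varepsilon\in(0,1)$ and $\lambda=\frac12\log(1/\varepsilon)$. The lower and upper slopes are

$$\underline\rho=\liminf_{\varepsilon\to0}\frac{\mathcal R(D_{\inf}+\varepsilon)}{\lambda},\qquad \overline\rho=\limsup_{\varepsilon\to0}\frac{\mathcal R(D_{\inf}+\varepsilon)}{\lambda}.$$

When they agree, their common value is the *slope*.

## IV. Lower Bound Problem in the Presence of Random Delay

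Word $k$ may remain the most recent word at the decoder until time $k+\bar h$. By (2), it must then supply $f_{t,k}$ throughout this period.

**Definition 1.** The *demands* of word $k$ are the scalar entries of $f_{t,k}$ for $r(k)\le t\le k+\bar h$, ordered by $t$ and then by position. An entry of $f_{t,k}$ is *due* at time $t$. It is *new* if it is not a linear combination of the earlier demands of word $k$ and the entries of $w^{\ell(k,t)}$. The number of new demands is $\nu_k$.

Since $\ell(k,t)\ge k-\bar h$, the number $\nu_k$ is a fixed function of $h(k-\bar h),\dots,h(k)$. We define

$$\rho_0=\mathbf E\,\nu_k,\qquad k\ge\bar h .$$

For rational data, $\rho_0$ is a rational number obtained by finitely many rank computations.

For a random variable $x$, let $\tilde x=x+\sqrt\varepsilon\,n$, where $n$ is a fresh independent standard Gaussian variable. For vectors this is done entrywise. Put

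$$\psi(x\mid\Gamma)=I(x;\tilde x\mid\Gamma)=\mathsf h(\tilde x\mid\Gamma)-\mathsf h(\sqrt\varepsilon\,n).$$

This quantity is nonnegative and does not increase when $\Gamma$ is enlarged. The Gaussian maximum-entropy bound gives

$$\psi(x\mid\Gamma)\le\tfrac12\log\bigl(1+\operatorname{mmse}(x\mid\Gamma)/\varepsilon\bigr)\le\operatorname{mmse}(x\mid\Gamma)/\varepsilon. \tag{3}$$

Now fix a delay history $h^k$, and evaluate all information quantities given this history. Let $x_1,x_2,\dots$ be the demands of word $k$, with due times $t(1)\le t(2)\le\cdots$. Define

$$\Gamma_i=(M_{A(k,t(i))},\omega,\tilde x_1,\dots,\tilde x_{i-1}),\qquad J_k=I(w^k,M^{k-1};M_k\mid\Gamma_1),$$

$$e_k=\sum_i\operatorname{mmse}(x_i\mid M_k,M_{A(k,t(i))},\omega).$$

The prefix condition gives $J_k\le H(M_k\mid\Gamma_1)\le\mathbf E[\mathrm{length}(M_k)\mid h^k]$. Hence

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf EJ_k\le\mathcal R. \tag{4}$$

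The next lemma charges $\lambda$ bits to each new demand and shows that the remaining rate must pay for all the other demands.

**Lemma 1.** There is a constant $c\ge0$, depending only on the plant and $\bar h$, with the following property. For every scheme with $\sigma_z^2\le D_{\inf}+\varepsilon$, the slack

$$\sigma(h^k)=J_k+e_k/\varepsilon-\nu_k\lambda+c$$

satisfies

$$\sigma(h^k)\ge\sum_{i:\,x_i\text{ not new}}\psi(x_i\mid\Gamma_i)\ge0 \tag{5}$$

and

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf E\,\sigma(h^k)\le\mathcal R-\rho_0\lambda+O(1). \tag{6}$$

*Proof.* Each $\Gamma_{i+1}$ contains $(\Gamma_i,\tilde x_i)$. All these variables are functions of $(w^k,M^{k-1},\omega)$ and independent noise. The chain rule and (3) give

$$J_k\ge\sum_iI(\tilde x_i;M_k\mid\Gamma_i)=\sum_i\bigl[\psi(x_i\mid\Gamma_i)-\psi(x_i\mid\Gamma_i,M_k)\bigr]\ge\sum_i\psi(x_i\mid\Gamma_i)-e_k/\varepsilon .$$

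Suppose that $x_i$ is new, and let $\ell=\ell(k,t(i))$. Add $w^\ell$ and $x_1,\dots,x_{i-1}$ to the conditioning. By (C), $\Gamma_i$ can then be dropped, so

$$\psi(x_i\mid\Gamma_i)\ge\tfrac12\log(1+v/\varepsilon),\qquad v=\operatorname{Var}(x_i\mid w^\ell,x_1,\dots,x_{i-1})>0.$$

Only finitely many values of $v$ occur, and a word has at most $m(\bar h+1)$ demands. This proves (5) for a suitable $c$.

Given $h^k$, the next $\bar h$ delays all equal $\bar h$ with probability $\alpha_{\bar h}^{\bar h}$. On this event, at each time $t\in[r(k),k+\bar h]$, the decoder holds exactly $M_k$ and $M_{A(k,t)}$, and $\ell(t)=k$. For fixed $t$, the events $\{\ell(t)=k\}$ are disjoint. Therefore

$$\alpha_{\bar h}^{\bar h}\sum_{k=0}^{T-1}\mathbf Ee_k\le\sum_{t=0}^{T+\bar h-1}\mathbf E|f_{t,\ell(t)}-u(t)|^2 .$$

By (2), the limiting average of $\mathbf Ee_k/\varepsilon$ is at most $\alpha_{\bar h}^{-\bar h}$. Together with (4), this gives (6). ∎

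**Theorem 1.** For every plant (1), under Assumption 1, $\mathcal R(D_{\inf}+\varepsilon)\ge\rho_0\lambda-O(1)$.

*Proof.* The left side of (6) is nonnegative by (5). ∎

For generic plants with one input and one output, this bound is accurate within a factor of two.

**Corollary 1.** For every plant (1), under Assumption 1,

$$\overline\rho\le p\sum_{j\ge0}\mathbf E\prod_{a=1}^jQ(h(0)+a). \tag{7}$$

Suppose also that $m=p=1$ and that every square Hankel matrix formed from consecutive terms of $g_0,\dots,g_{\bar h}$ is nonsingular. Then

$$\rho_0=\sum_{j\ge0}\mathbf E\prod_{a=1}^jQ(h(0)+j+a),\qquad \rho_0\le\underline\rho\le\overline\rho\le2\rho_0 .$$

*Proof.* We have $k-\ell(k,r(k)+i)>j$ exactly when $h(k-a)>h(k)+i+a$ for $a=1,\dots,j$.

Let word $k$ carry the number $k-\ell(k,r(k))$ and the vectors $\lfloor2^\Lambda w(s)\rfloor$ for $\ell(k,r(k))<s\le k$. Each entry takes $\Lambda+O(1)$ bits on average if its residue modulo $2^\Lambda$ is written in binary and its quotient in signed unary. By induction, the decoder knows the quantized $w^k$ once word $k$ arrives. The excess cost is $O(4^{-\Lambda})$, and the case $i=0$ gives (7).

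Under the Hankel condition, the demand due at $r(k)+j$ is new exactly when $k-\ell(k,r(k)+j)>j$. The case $i=j$ gives the formula for $\rho_0$. Terms $2j$ and $2j+1$ of (7) are each at most term $j$ of that formula. ∎

## V. Lower Bound Problem in the Case of Index Coding Plants

An index coding instance has $N$ messages and $K\ge1$ receivers. Receiver $j$ knows the messages in $S_j\subset[N]$ and wants message $d_j\notin S_j$. For messages of $\Lambda$ bits, let $\beta_\Lambda$ be the smallest length of a fixed-length broadcast from which every receiver always recovers its message. The *broadcast rate* is $\beta=\lim_\Lambda\beta_\Lambda/\Lambda$, which exists by subadditivity [14]. Fix an instance and a positive integer $b$.

**Assumption 2.** In addition to Assumption 1, $\bar h\ge2K+3$ and $\alpha_j>0$ for all $0\le j\le\bar h$. We put $\kappa=(\min_j\alpha_j)^{K+2}$.

We now define the *index coding plant*. Its disturbance $w(k)$ consists of blocks $W(k)\in\mathbb R^N$, $Y(k)\in\mathbb R^b$, $Z(k)\in\mathbb R^K$ and *masks* $V_2(k),\dots,V_{K+1}(k)$. For each integer $s$, *cell $s$* consists of the variables

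$$W=W(s),\qquad Y=Y(s+1),\qquad Z=Z(s+2),\qquad V_j=V_j(s+K+3-j).$$

We set $V_1=0$. The signal $Gw$ has $K+4$ blocks, called *rows*. Row $j$ at time $s+t_j$ is the following function of cell $s$, where each mask has the dimension of its row.

| Row $j$ | $t_j$ | Value |
|---|---|---|
| $1,\dots,K$ | $K+j$ | $(Y,\;W_{S_j},\;W_{d_j}+Z_j)+V_j$ |
| $K+1$ | $2K+1$ | $W+V_{K+1}$ |
| $K+2$ | $2K+2$ | $Z$ |
| $K+3$ | $\bar h$ | $W$ |
| $K+4$ | $\bar h+1$ | $Y$ |

This defines a causal, time-invariant FIR system $G$ with coefficients in $\{0,1\}$. Every scalar sample of $w$ or of $Gw$ belongs to exactly one cell.

When discussing one cell, we measure times and word indices relative to $s$. Thus $W$, $Y$, $Z$ and $V_j$ are *born* at times $0$, $1$, $2$ and $K+3-j$. The demands of word $k$ in the cell are the entries of the rows with $r(k)\le t_j\le k+\bar h$, after deleting all variables born later than $k$.

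The idea of the construction is as follows. Suppose that word 1 arrives at time $2K+2$. It must carry $Y$, but $Y$ is not due until $W$ has surely arrived. A function of $W$ can therefore be added to the bits of $Y$ at no cost. Suppose next that a word sent just before $V_j$ is born arrives at time $t_j$. This word must supply $Y$, $W_{S_j}$ and $W_{d_j}+Z_j$, while masks hide $W$ in rows $j+1,\dots,K+1$. It can omit $Z_j$ if the added function allows receiver $j$ to find $W_{d_j}$. Since word 1 is written before $j$ is known, that function must serve every receiver.

The following lemma shows that every efficient scheme contains such a function.

**Lemma 2.** Consider the index coding plant under Assumption 2, and a scheme with finite rate $\mathcal R$ and $\sigma_z^2\le D_{\inf}+\varepsilon$. There is a random element $U$, jointly distributed with a standard Gaussian vector $W\in\mathbb R^N$, such that

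$$\bigl(I(W;U)-b\lambda\bigr)^++\sum_{j=1}^K\psi(W_{d_j}\mid\tilde W_{S_j},U)\le\frac{\mathcal R-\rho_0\lambda}{\kappa}+O(1). \tag{8}$$

Here $U$ consists of $\omega$ and finitely many words and disturbance entries, under one fixed delay history.

*Proof.* See Appendix A. ∎

The next lemma converts entropies into an actual index code.

**Lemma 3.** If $\varphi\in\mathcal C_N$, $L>0$ and $\varphi(\{e\})\le L$ for all $e$, then

$$\beta L\le NL-\varphi([N])+\sum_{j=1}^K\bigl[\varphi(S_j\cup\{d_j\})-\varphi(S_j)\bigr].$$

*Proof.* See Appendix B. ∎

**Theorem 2.** For the index coding plant under Assumption 2,

$$\mathcal R(D_{\inf}+\varepsilon)\ge\bigl[\rho_0+\kappa(\beta-b)^+\bigr]\lambda-O(1).$$

*Proof.* Take $(W,U)$ from Lemma 2. Put $X_e=\lfloor W_e/\sqrt\varepsilon\rfloor$ and $L=H(X_1)$, so that $L\ge\mathsf h(W_1)+\lambda\ge\lambda$. For a receiver $(d,S)$,

$$H(X_d\mid X_S,U)\le I(X_d;\tilde W_S\mid X_S,U)+I(X_d;\tilde W_d\mid\tilde W_S,U)+H(X_d\mid\tilde W_d).$$

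The first term is at most $\mathsf h(\tilde W_S-\sqrt\varepsilon X_S)-\mathsf h(\tilde W_S-W_S)\le|S|/2$, because each entry of $\tilde W_S-\sqrt\varepsilon X_S$ has second moment at most $2\varepsilon$. The second term is at most $\psi(W_d\mid\tilde W_S,U)$. The third is $O(1)$, because the integer $X_d-\lfloor\tilde W_d/\sqrt\varepsilon\rfloor$ has a bounded second moment.

Apply Lemma 3 to $\varphi(S)=H(X_S\mid U)$. Since $NL-\varphi([N])=I(X;U)\le I(W;U)$, inequality (8) gives

$$\beta\lambda\le\beta L\le b\lambda+(\mathcal R-\rho_0\lambda)/\kappa+O(1).$$

This proves the claim when $\beta>b$. Otherwise the claim is Theorem 1. ∎

## VI. Upper Bound Problem in the Case of Index Coding Plants

To attain $\rho_0$, a code must recover the demands that are not new without sending them, for every delay pattern. We first classify these demands.

**Lemma 4.** Work in one cell, with relative times. Let $x$ be a demand of word $k$ that is due at time $t$ and is not new, and let $\ell=\ell(k,t)$. Then one of the following holds.

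- (a) $x$ is a linear combination, possibly empty, of earlier demands of word $k$.
- (b) $x$ is also a demand of word $\ell$, due at time $t$.
- (c) $x=Z_j$, $t=2K+2$ and $\ell\in\{0,1\}$. Moreover, the entries of $Y$, $W_{S_j}$ and $W_{d_j}+Z_j$ are earlier demands of word $k$.

*Proof.* See Appendix C. ∎

**Theorem 3.** Consider the index coding plant under Assumption 2, and let $\Lambda=\lceil\lambda+\frac12\log(9m)\rceil$. A deterministic time-invariant scheme attains $\sigma_z^2\le D_{\inf}+\varepsilon$ with

$$\mathcal R\le\rho_0\Lambda+\alpha_{2K+1}(\beta_\Lambda-b\Lambda)^++O(1). \tag{9}$$

Consequently,

$$\rho_0+\kappa(\beta-b)^+\le\underline\rho\le\overline\rho\le\rho_0+\alpha_{2K+1}(\beta-b)^+. \tag{10}$$

In particular, the slope exists and equals $\rho_0$ if and only if $\beta\le b$.

*Proof.* Let $\hat w=\lfloor2^\Lambda w\rfloor$. For a demand $x$, let $\hat x$ be the integer obtained by evaluating the linear form $x$ at $\hat w$. Split $\hat x$ into its quotient and its residue modulo $2^\Lambda$. Variables and words with negative absolute time are known to both ends.

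*Encoding.* The header of word $k$ contains $h(k-\bar h),\dots,h(k)$ and the quotients of all its demands in signed unary. Its expected length is $O(1)$. The body contains the residues of the new demands, with $\Lambda$ bits each.

There is one modification. If $h(k)=2K+1$, the new demands of word $k$ in cell $k-1$ are the $b$ entries of $Y$. Apply an optimal index code to the $N$ residues of $\hat W$ in that cell. Replace the $b\Lambda$ residue bits of $\hat Y$ by their exclusive-or with this broadcast, padding the shorter string with zeros.

The header is self-delimiting and determines the length and layout of the body. The words therefore belong to one fixed prefix-free set, and (9) holds.

*Decoding.* We claim that the decoder knows $\hat x$ at the time when $x$ is due. We use induction on the due time, then on the word index, then on the position of the demand.

Work in the cell of $x$. Every nonzero demand of word 0 is an entry of $W$, and row $K+3$ contains all these entries. The first occurrence of each is new. Hence $\hat W$ can be read from word 0 as soon as that word arrives, which happens by time $\bar h$.

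A new demand is read directly, unless the modification applies to it. In that case it is due at time $\bar h+1$. The decoder then knows $\hat W$ and can remove the broadcast.

For a demand that is not new, cases (a) and (b) of Lemma 4 follow from the induction hypothesis. In case (c), the decoder knows $\hat Y$, $\hat W_{S_j}$, $\hat W_{d_j}+\hat Z_j$ and the quotient of $\hat Z_j$. It only needs the residue of $\hat W_{d_j}$. Since $\ell\in\{0,1\}$, one of the following applies.

- Word 0 has arrived. Then $\hat W$ is known.
- Word 1 arrived by time $2K+1$. Its demands in row $K+1$ equal $W$, because $V_{K+1}$ is born at time 2. Then $\hat W$ is known by induction.
- Word 1 arrived at time $2K+2$, so the modification applies to it. The decoder uses $\hat Y$ to extract the broadcast. It then acts as receiver $j$, with the residues of $\hat W_{S_j}$ as side information.

This proves the claim. The entries of $f_{t,\ell(t)}$ are demands of word $\ell(t)$ due at time $t$, so the decoder can apply $u(t)=2^{-\Lambda}\hat f_{t,\ell(t)}$. Each entry is a sum of at most three variables. By (2), the excess cost is at most $9m4^{-\Lambda}\le\varepsilon$. Finally, (10) follows from (9) and Theorem 2. ∎

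We now apply Theorem 3 to matroids, using the instance of [14]. Given a matroid on $[N]$ with rank function $\operatorname{rk}$, introduce a receiver $(d,C\setminus\{d\})$ for every circuit $C$ and every $d\in C$.

**Lemma 5.** This instance satisfies $\beta\le N-\operatorname{rk}([N])$ if and only if the matroid is almost entropic.

*Proof.* See Appendix D. ∎

Yashfe [19, Theorem 1 and the equivalent statement following it] proves that *no algorithm determines whether a given finite matroid is almost entropic.*

**Theorem 4.** Consider plants (1) in which $G$ has coefficients in $\{0,1\}$, with delays uniform on $\{0,\dots,\bar h\}$. No algorithm, given $G$, $\bar h$ and a rational number $\rho$, decides whether $\mathcal R(D_{\inf}+\varepsilon)/\lambda\to\rho$. The same holds for the question whether $\overline\rho\le\rho$. Both statements remain true if $\rho$ is restricted to be $\rho_0$.

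*Proof.* A matroid without circuits is almost entropic. For any other matroid, form the instance above and its plant, with $b=N-\operatorname{rk}([N])\ge1$ and $\bar h=2K+3$. Compute $\rho_0$. By Lemma 5 and (10), the slope equals $\rho_0$ if the matroid is almost entropic, and $\underline\rho>\rho_0$ otherwise. Either algorithm would therefore contradict [19]. ∎

A finite log-determinant program with rational data and weights has a value of the form $q^{-1}\log\Phi(\varepsilon)$, where $q$ is a positive integer and $\Phi$ is semialgebraic. The same is true of rational combinations of logarithms of determinants built from solutions of algebraic Riccati equations. The next result excludes all such characterizations.

**Corollary 2.** No algorithm produces, for every pair $(G,\bar h)$ in Theorem 4, a positive integer $q$ and a first-order description over $\mathbb Q$ of a semialgebraic function $\Phi:(0,1)\to(0,\infty)$ such that

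$$\mathcal R(D_{\inf}+\varepsilon)=q^{-1}\log\Phi(\varepsilon)+o(\lambda)\qquad(\varepsilon\to0).$$

In particular, a bounded gap is impossible, even if the bound may depend on $G$ and $\bar h$.

*Proof.* A positive semialgebraic function satisfies $\Phi(\varepsilon)\sim C\varepsilon^{-\theta}$ for some $C>0$ and rational $\theta$ [21]. The slope would then be $2\theta/q$. Write $\rho_0=a/a'$ with positive integers $a,a'$. Then $\overline\rho\le\rho_0$ exactly when $\Phi(\varepsilon)^{2a'}\varepsilon^{aq}$ is bounded near zero. This is a first-order sentence over the reals, so it is decidable by Tarski's theorem [21]. That contradicts Theorem 4. ∎

## VII. Example

For a constant delay, the best scheme made of linear filters and Gaussian noise has an information rate no larger than the rate of any digital code [1]. We now give a plant for which this fails under random delay.

**Definition 2.** In a *linear Gaussian scheme*, each word is replaced by a real vector

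$$M_k=\mathcal L_k(w^k,M^{k-1})+\eta_k,$$

where $\mathcal L_k$ is linear and $\eta_k$ is fresh Gaussian noise with nonsingular covariance. The dimension, the map and the covariance may depend arbitrarily on $k$ and $h^k$. The decoder is arbitrary and $\omega$ is absent. The rate of the scheme is the left side of (4), in which

$$J_k=\frac12\log\frac{\det\operatorname{Cov}(M_k\mid M_{A(k,r(k))})}{\det\operatorname{Cov}(\eta_k)} .$$

We denote by $\mathcal R_{\mathrm G}(D)$ the infimum of this rate subject to $\sigma_z^2\le D$.

Let the messages be indexed by the seven nonzero vectors of $\mathbb F_2^3$. These are the points of the Fano plane, whose lines are the triples with sum zero. For each line and each point on it, introduce a receiver that wants that point and knows the other two. Thus $N=7$ and $K=21$. Take $b=4$. The resulting plant has $m=186$ control inputs and $p=179$ measurements.

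**Theorem 5.** Let the delay have full support on $\{0,\dots,\bar h\}$, where $\bar h\ge45$. For the plant above,

$$\mathcal R(D_{\inf}+\varepsilon)=\rho_0\lambda+O(1),\qquad \liminf_{\varepsilon\to0}\frac{\mathcal R_{\mathrm G}(D_{\inf}+\varepsilon)}{\lambda}>\rho_0 .$$

Hence $\mathcal R_{\mathrm G}(D)-\mathcal R(D)\to\infty$ as $D\downarrow D_{\inf}$.

*Proof.* Let $X^{(1)},X^{(2)},X^{(3)}$ be the messages at the unit vectors. For each of the other four points $e$, broadcast $X_e\oplus\bigoplus_{i:e_i=1}X^{(i)}$. This expression vanishes at the unit vectors. Its sum over a line equals the sum of the three messages on that line, so every receiver can decode. Thus $\beta_\Lambda\le4\Lambda$, and the first claim follows from Theorem 1 and (9).

Suppose that the second claim fails. Then, along a sequence $\varepsilon\to0$, there are linear Gaussian schemes with cost at most $D_{\inf}+\varepsilon$ and rate at most $(\rho_0+o(1))\lambda$. The proofs of Lemmas 1 and 2 use the encoder only through (C) and (4), so they apply to these schemes. We obtain $U$, jointly Gaussian with $W$, such that

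$$I(W;U)\le(4+o(1))\lambda,\qquad \psi(W_{d_j}\mid\tilde W_{S_j},U)=o(\lambda)\quad\text{for all }j.$$

Put $\delta=\sqrt\varepsilon$. Write $\operatorname{Cov}(\tilde W\mid U)$ as the Gram matrix of seven vectors $v_e\in\mathbb R^7$, each of norm at most $\sqrt2$. The volume that they span is at least

$$\det\operatorname{Cov}(W\mid U)^{1/2}=2^{-I(W;U)}\ge\delta^{4+o(1)}.$$

On each line, the distance of any vector from the span of the other two is $\delta\,2^{o(\lambda)}=\delta^{1-o(1)}$. Each line therefore spans a volume of at most $\delta^{1-o(1)}$.

Given a non-collinear triple, order the other four points so that each completes a line with two earlier points. The total volume is at most $\delta^{4-o(1)}$ times the volume of the triple. Hence the triple spans a volume of at least $\delta^{o(1)}$.

Let $P_1$ be the product of the Gram determinants of the non-collinear triples, and let $P_2$ be the sum of the Gram determinants of the lines. We have shown that $P_1\ge\delta^{o(1)}$ and $P_2\le\delta^{2-o(1)}$.

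The Fano matroid has no representation over $\mathbb R$ [22], so $P_2=0$ implies $P_1=0$. The Łojasiewicz inequality [23, Corollary 2.6.7] then gives constants $a,C>0$ such that $P_1^a\le CP_2$ on the compact set $\{\max_e|v_e|\le\sqrt2\}$. This contradicts the two estimates as $\delta\to0$. ∎

**Remark 2.** Theorem 5 does not contradict the fact that Gaussian signals minimize the directed information from $y$ to $u$. The step that fails under reordering is the passage from Gaussian signals to an optimal design of the transmitted words.

## VIII. Conclusions

We have studied rate-limited LQG control over a lossless channel with bounded i.i.d. delays that are known to the encoder at the time of sending. For multivariable plants, the high-resolution problem contains every index coding problem. Its slope is undecidable, no algorithmically generated semialgebraic formula describes the rate within a bounded gap, and linear Gaussian schemes can lose an unbounded number of bits. The closed-form bounds sought in [1] therefore cannot, in this sense, be tight for all multivariable plants.

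The exact slope for plants with one input and one output remains open. It is also open whether undecidability persists for one fixed delay distribution, and whether the slope can always be approximated.

## Appendix: Proofs

### A. Proof of Lemma 2

*Choice of a history.* For $s\ge0$ and a history $a=h^{s-1}$, define the extensions

$$a_0=(a,\bar h,2K+1),\qquad a_j=(a_0,\underbrace{\bar h,\dots,\bar h}_{K-j},2j-2),\quad 1\le j\le K.$$

Each appends at most $K+2$ delays, so $\Pr(a_j)\ge\kappa\Pr(a)$. The map $(s,a,j)\mapsto a_j$ is injective, since the last entry determines $j$ and the length then determines $s$. As the slack is nonnegative,

$$\kappa\sum_{s=0}^{T-1}\sum_a\Pr(a)\sum_{j=0}^K\sigma(a_j)\le\sum_{k=0}^{T+K}\mathbf E\,\sigma(h^k).$$

By (6), we can fix $s$ and $a$ such that

$$\sum_{j=0}^K\sigma(a_j)\le(\mathcal R-\rho_0\lambda)/\kappa+O(1). \tag{11}$$

From now on we work in cell $s$, with relative times. Let $O$ consist of $\omega$, all words sent before time 0, and all disturbance entries up to time 1 other than $W$. Put $U=(M_1,O)$. By (C), $O$ is independent of $W$, and the law of $(W,U)$ is the same under all the histories $a_j$.

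*Word 1.* Under $a_0$, word 1 has delay $2K+1$. We count its new demands cell by cell.

- In cell $s$, they are the $b$ entries of $Y$.
- In cell $s+1$, they are the $N$ entries of that cell's block $W'$. They occur in row $K+1$ and are due on arrival.
- In earlier cells, only rows $K+3$ and $K+4$ can be demanded. Words 0 and 1 of those cells have arrived by the respective due times, so no demand is new.
- In later cells, all demands are zero.

Hence $\nu_1=N+b$.

Word 0 arrives after word 1, so $A=A(1,2K+2)$ contains only words sent before time 0. Thus $O$ contains $(W',M_A,\omega)$, and

$$J_1\ge I(W';M_1\mid M_A,\omega)+I(W;M_1\mid O).$$

The vector $W'$ is independent of $(M_A,\omega)$, and $\operatorname{mmse}(W'\mid M_1,M_A,\omega)\le e_1$. Applying (3) to its entries in turn shows that the first term is at least $N\lambda-e_1/\varepsilon$. The second term equals $I(W;U)$. Therefore

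$$I(W;U)\le J_1+e_1/\varepsilon-N\lambda\le b\lambda+\sigma(a_0). \tag{12}$$

*The overtaking word.* Fix $j\ge1$ and write $d=d_j$, $S=S_j$. The last word of $a_j$ has index $k=K+2-j\ge2$ and arrives at time $K+j=t_j$. Its demands in row $j$ are unmasked, because $V_j$ is zero or is born at time $k+1$. Its demands in rows $j+1,\dots,K+1$ are masked.

At time $2K+2$, the set $A(k,2K+2)$ contains word 1 and otherwise only words sent before time 0. Hence $\ell(k,2K+2)=1$, and the demand $Z_j=(W_d+Z_j)-W_d$ is not new. If $\Gamma$ denotes the conditioning attached to this demand in (5), then

$$\psi(Z_j\mid\Gamma)\le\sigma(a_j).$$

Let $B$ consist of $W_d+Z_j$ and the exact values of rows $j+1,\dots,K+1$. Let $O'$ consist of two groups of variables:

- all disturbance entries born at times $2,\dots,k$, except $Z_j$ and the masks of this cell;
- the auxiliary noises of the demands preceding $Z_j$, except those added to $W_S$ in row $j$.

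Then $\Gamma$ is a function of $(U,O',\tilde W_S,B)$. The variable $\tilde W_d:=(W_d+Z_j)-\tilde Z_j$ equals $W_d$ plus fresh Gaussian noise of variance $\varepsilon$. Consequently,

$$\psi(Z_j\mid\Gamma)\ge\psi(W_d\mid U,O',\tilde W_S,B)=\psi(W_d\mid U,O',\tilde W_S)-I(\tilde W_d;B\mid U,O',\tilde W_S).$$

The vector $B$ is the sum of $(Z_j,V_{j+1},\dots,V_{K+1})$ and a function of $(W,U,O')$. The first summand is standard Gaussian and, by (C), independent of $(W,U,O',\tilde W_S,\tilde W_d)$. Moreover, $B$ has at most $m$ entries, each of variance at most 3. The last mutual information is therefore at most $\frac m2\log3\le m$.

Finally, $O'$ is independent of $(W,U,\tilde W_S,\tilde W_d)$ and can be dropped. We obtain

$$\psi(W_d\mid\tilde W_S,U)\le\sigma(a_j)+m. \tag{13}$$

Combining (11), (12) and (13) proves (8). ∎

### B. Proof of Lemma 3

By continuity, increasing $L$ slightly if necessary, we may assume that $\varphi$ is the entropy vector of a finite-valued $X$ with rational probabilities. For $n$ a multiple of the denominators, let $\mathcal T$ be the set of length-$n$ sequences whose empirical distribution is that of $X$. Standard counting of type classes gives three facts.

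- $\log|\mathcal T|=nH(X)-o(n)$.
- Component $e$ takes at most $2^{nL}$ values on $\mathcal T$.
- Given the components in $S_j$, component $d_j$ takes at most $2^{nH(X_{d_j}\mid X_{S_j})}$ values.

Put $\Lambda=\lceil nL\rceil$ and label the values of each component injectively by $\Lambda$-bit strings. Then $\mathcal T\subseteq\mathbb F_2^{N\Lambda}$. A given point is missed by $\lceil N\Lambda2^{N\Lambda}/|\mathcal T|\rceil$ independent uniform translates of $\mathcal T$ with probability at most $\exp(-N\Lambda)<2^{-N\Lambda}$. Some family of this size therefore covers the whole space.

The sender broadcasts the index of a translate that contains the message vector. For each receiver, it appends the position of the wanted message in the list of values consistent with that translate and the receiver's side information. Thus

$$\beta_\Lambda\le N\Lambda-nH(X)+n\sum_jH(X_{d_j}\mid X_{S_j})+o(n).$$

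Dividing by $n$ and letting $n\to\infty$ proves the lemma. ∎

### C. Proof of Lemma 4

Different cells involve disjoint variables. Hence $x$ is a linear combination of earlier demands in its own cell and variables of that cell born by time $\ell$. If $\ell<0$ or $x=0$, case (a) holds. Assume that $\ell\ge0$ and $x\ne0$.

Suppose first that $x$ contains no variable born after $\ell$. Then $x$ equals the corresponding entry of $f_{t,\ell}$. We have $t\le\bar h$, unless $x$ is an entry of $Y$ in row $K+4$, in which case $\ell\ge1$. In both cases $r(\ell)\le t\le\ell+\bar h$, so (b) holds.

Now suppose that $x$ contains a variable born after $\ell$. Every such variable must also occur in an earlier demand. A mask is born no earlier than the other variables of its row, and each of its entries occurs only once. Therefore $x$ contains no mask. Likewise $x\ne W_{d_j}+Z_j$, since this is the first occurrence of $Z_j$. It follows that $x$ is an entry of $Y$, or an entry $Z_j$ of row $K+2$. In either case $\ell\le1$.

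All masks are then born after $\ell$, so masked demands have coefficient zero in the representation of $x$. An unmasked demand that contains an entry of $Y$ equals that entry, which gives (a). The only earlier unmasked demand that can contain $Z_j$ is $W_{d_j}+Z_j$. If it occurs, the whole of row $j$ is demanded and unmasked, which gives (c). ∎

### D. Proof of Lemma 5

If $\operatorname{rk}\in\mathcal C_N$, apply Lemma 3 with $\varphi=\operatorname{rk}$ and $L=1$. Each term of the sum vanishes, because $\operatorname{rk}(C)=\operatorname{rk}(C\setminus\{d\})$ for a circuit $C$. Hence $\beta\le N-\operatorname{rk}([N])$.

Conversely, assume this inequality. Let $X_1,\dots,X_N$ be independent uniform $\Lambda$-bit messages and let $U$ be an optimal broadcast. The vectors $(H(X_S\mid U)/\Lambda)_S$ have a limit point $\varphi\in\mathcal C_N$ with $\varphi(\{e\})\le1$ and $\varphi([N])\ge\operatorname{rk}([N])$. The receivers' decoding rules show that $\varphi$ takes the same value on a set and on its matroid closure.

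Let $B_S$ be a basis of $S$, and extend it to a basis $B$ of the matroid. Then $\varphi(S)=\varphi(B_S)\le\operatorname{rk}(S)$. On the other hand,

$$\operatorname{rk}([N])\le\varphi([N])=\varphi(B)\le\varphi(S)+\operatorname{rk}([N])-\operatorname{rk}(S).$$

Thus $\varphi=\operatorname{rk}$, and the matroid is almost entropic. ∎
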